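\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\DS}{\texttt{DeepSqueeze}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\ox}{\overline{\bm{x}}}
\newcommand{\of}{\overline{f}}
\newcommand{\oS}{\overline{S}}
\newcommand{\one}{\bm{1}}
\newcommand{\av}{\operatorname{av}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\DS{} Revisited: A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\DS{} \citep{tang} is a decentralized stochastic gradient method whose workers
exchange compressed, error-compensated models. Its convergence theorem is false
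under the stated assumptions: we give two-worker, strongly convex
counterexamples for random sparsification and for top-$k$ sparsification. The
original proof relies on an inequality that these assumptions do not imply. We
give a short proof of a corrected theorem. Whenever that inequality holds, we
obtain the original bound, over the whole original range of step sizes and with
a smaller constant. Under the stated assumptions alone, we obtain the same bound
with one additional term, which cannot be omitted. The proof needs a single
lemma, based on a one-step energy inequality, where the original needs seven.
\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^N}\ f(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\qquad f_i(\x)=\E_{\xi\sim\mathcal{D}_i}F_i(\x;\xi),
\end{equation}
where each of $n\ge2$ workers samples from its own distribution $\mathcal{D}_i$
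and sends messages along the edges of a connected graph.

\citet{tang} proposed to solve \eqref{eq:problem} by gossiping compressed
models, with each worker adding its last compression error to its next message.
Their Theorem~1 asserts a bound that gives the rate $O(1/\sqrt{nT})$ for every
compressor with relative error $\alpha<1$. The proof unrolls the iteration into
convolution sums and estimates them in a chain of seven lemmas. This raises a
question: \emph{is there a short, direct proof?}

For the statement as printed there is no proof at all, because the statement is
false, even after its misprints are fixed. We therefore do not prove it in that
form. We refute it, and we give a short proof of a corrected statement.

\paragraph{Our Contribution:}
\begin{itemize}
\item We prove the bound of \citet{tang} under the compression inequality that
their proof uses (Assumption~\ref{ass:extra}). No step-size condition is
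tightened, and their constant $C_1$ turns out to be unnecessary.
\item The same argument covers every compressor that they allow, at the price of
one more term (Theorem~\ref{thm:main}). With a smaller averaging rate this still
gives convergence, at rate $O(T^{-2/5})$ (Corollary~\ref{cor:rate}).
\item We show that without this term the bound fails, for randomized and for
deterministic compressors (Theorem~\ref{thm:counter}).
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean, $\ell_1$
and Frobenius norms, and $f^*=\inf f$.
\item $\lambda_1(W)\ge\dots\ge\lambda_n(W)$ are the eigenvalues of a symmetric
matrix $W$.
\item $\one$ is the all-ones vector, $A_n=\one\one^\top/n$ and $P=I-A_n$.
\item For a sequence $M=(M_t)$ of random matrices,
$\|M\|_T:=\big(\sum_{t=0}^{T-1}\E\|M_t\|_F^2\big)^{1/2}$. For a fixed matrix
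$Q$, the sequence $(M_tQ)$ is written $MQ$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:alg}
recalls the method. Sections~\ref{sec:theory} and~\ref{sec:counter} state the
corrected theorem and the counterexamples. Complete proofs follow in the
Supplementary Material.

\section{Related Work}\label{sec:related}

\subsection{Decentralized Parallel Learning}
\citet{lian} analyze decentralized SGD by combining a descent inequality for the
average model with a bound on the disagreement between workers. \citet{tang}
follow this plan and so do we; our passage from Lemma~\ref{lem:key} to
Theorem~\ref{thm:main} is their argument. Our simplification is in the
disagreement bound. It has the form of a small-gain argument, a tool from
control theory that \citet{nedic} applied to decentralized optimization.

\subsection{Compressed Communication}
CHOCO-SGD \citep{choco1,choco2} compresses the difference between a model and a
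public copy of it. PowerGossip \citep{vogels} uses linear compressors to
compress differences between neighbors, and linearity plays the same role in
Assumption~\ref{ass:extra} below. \citet{qdgd} quantize the models themselves
and let the averaging rate shrink with the horizon, an idea that we borrow in
Corollary~\ref{cor:rate}(b).

Two works come close to our negative result. \citet{lead} observe in experiments
that the compression error of \DS{} stays large, because it compresses whole
models. \citet{docofl} show that gradient descent on one machine can miss the
minimizer of a strongly convex function when gradients are evaluated at
compressed weights. Our example uses the same mechanism, a kink in the
derivative at the minimizer. We show in addition that gossip and error
compensation do not remove the effect.

\subsection{Error-Compensated SGD}
Error compensation goes back to \citet{seide}. Its analyses usually shift the
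iterate by the stored error \citep{stich,karimireddy}, and our variable $Z_t$ is
a gossip version of that device. The closest work to ours is \citet{tang}. Their
rate continues to be quoted, for example by \citet[Table~1]{cedef}. We know of
no other proof of it and of no earlier correction.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} restates the method. Here $W$ is the weight matrix of the
graph and $C_\omega$ is the compressor.

\begin{algorithm}[h]
\caption{\DS{} \citep{tang}, at worker $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\gamma>0$, averaging rate $\eta>0$,
model $\x_0^{(i)}$, error $\bm\delta_{-1}^{(i)}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Gradient step:
$\bm y_t^{(i)}=\x_t^{(i)}-\gamma\nabla F_i(\x_t^{(i)};\xi_t^{(i)})$.
\STATE Compensation: $\bm v_t^{(i)}=\bm y_t^{(i)}+\bm\delta_{t-1}^{(i)}$.
\STATE Compression: send $\bm c_t^{(i)}=C_\omega[\bm v_t^{(i)}]$ and store
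$\bm\delta_t^{(i)}=\bm v_t^{(i)}-\bm c_t^{(i)}$.
\STATE Gossip:
$\x_{t+1}^{(i)}=\bm y_t^{(i)}+\eta\sum_j(W_{ij}-I_{ij})\bm c_t^{(j)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Mathematical formulation}

Let $X_t,Y_t,V_t,\Delta_t,G_t\in\mathbb{R}^{N\times n}$ have $i$-th columns
$\x_t^{(i)},\bm y_t^{(i)},\bm v_t^{(i)},\bm\delta_t^{(i)}$ and
$\nabla F_i(\x_t^{(i)};\xi_t^{(i)})$. Put $\ox_t=X_t\one/n$ and
\[
H=\eta(I-W),\qquad \rho=\eta(1-\lambda_2(W)),\qquad C_0=\eta(1-\lambda_n(W)).
\]
The iteration reads
\[
Y_t=X_t-\gamma G_t,\qquad V_t=Y_t+\Delta_{t-1},\qquad
X_{t+1}=Y_t-(V_t-\Delta_t)H.
\]
Since $H\one=0$, the average obeys
\begin{equation}\label{eq:mean}
\ox_{t+1}=Y_t\one/n=\ox_t-\gamma G_t\one/n .
\end{equation}
The shifted iterate $Z_t:=X_t-\Delta_{t-1}H$ obeys
\begin{equation}\label{eq:shift}
Z_{t+1}=Y_t(I-H)-\Delta_{t-1}H=Z_t-X_tH-\gamma G_t(I-H).
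\end{equation}

The hypotheses of \citet{tang} are as follows. We make explicit the independence
and the strict spectral gap on which their bound relies.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item \textbf{Smoothness:} each $\nabla f_i$ is $L$-Lipschitz.
\item \textbf{Weights:} $W$ is symmetric and doubly stochastic, and
$\lambda_2(W)<1$.
\item \textbf{Initialization:} $X_0=0$.
\item \textbf{Variance:} given the past, the workers' stochastic gradients are
independent and unbiased. For all $i$ and $\x$,
\[
\E\|\nabla F_i(\x;\xi)-\nabla f_i(\x)\|^2\le\sigma^2,\qquad
\frac1n\sum_{j=1}^n\|\nabla f_j(\x)-\nabla f(\x)\|^2\le\zeta^2 .
\]
\item \textbf{Compression:} $\E\|C_\omega[\x]-\x\|^2\le\alpha^2\|\x\|^2$ for all
$\x$, where $\alpha\in[0,1)$. The randomness $\omega$ is fresh in each
iteration. The workers may or may not share it.
\end{enumerate}
\end{assumption}

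\subsection{Why a correction is needed}

Assumption~\ref{ass:main} gives $\E\|\Delta_t\|_F^2\le\alpha^2\E\|V_t\|_F^2$.
The proof of Lemma~4 in \citet{tang} starts from a different inequality, which
we record as a separate hypothesis.

\begin{assumption}\label{ass:extra}
$\E\|\Delta_tH\|_F^2\le\alpha^2\,\E\|V_tH\|_F^2$ for every $t$.
\end{assumption}

This does not follow from Assumption~\ref{ass:main}. If all workers hold the
same nonzero vector, then $V_tH=0$, but independent compressions can produce
different errors, so that $\Delta_tH\ne0$.

It does hold when $C_\omega$ is linear and $\omega$ is shared, as in random
sparsification with a common mask. In that case
$\Delta_tH=(I-C_\omega)(V_tH)$, and item~5 applies to each column of $V_tH$.

\subsection{Convergence rate}

To treat both situations at once, define
\[
\beta:=\frac{\alpha}{1-\alpha},\qquad
B_T:=\begin{cases}
0&\text{if Assumption~\ref{ass:extra} holds,}\\[2pt]
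\sum_{t=1}^{T}\E\|\ox_t\|^2&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let
\begin{equation}\label{eq:eta}
\eta\le\min\Big\{\frac12,\ \frac{\alpha^{-2/3}-1}{4}\Big\}.
\end{equation}
Take any $C_2\ge3/\rho^2$ and any $\gamma$ with $3C_2L^2\gamma^2<1$. Then for
every $T\ge1$,
\begin{equation}\label{eq:main}
\Big(\frac\gamma2-3C_3\gamma^3\Big)\sum_{t=0}^{T-1}\E\|\nabla f(\ox_t)\|^2
\le f(\ox_0)-\E f(\ox_T)
+\Big(\frac{L\gamma^2}{2n}+C_3\gamma^3\Big)\sigma^2T
+3C_3\gamma^3\zeta^2T+R_T,
\end{equation}
where
\[
C_3:=\frac{C_2L^2}{2-6C_2L^2\gamma^2},\qquad
R_T:=\frac{4\gamma L^2\beta^2C_0^2}{1-3C_2L^2\gamma^2}\,B_T .
\]
In particular, $R_T=0$ under Assumption~\ref{ass:extra}.
\end{theorem}

Theorem~1 of \citet{tang} asserts \eqref{eq:main} with $R_T=0$ under
Assumption~\ref{ass:main} alone, for the value
\[
C_2=\frac3{\rho^2}+6C_1,\qquad
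C_1=\frac{\alpha^2}{\big(1-\alpha^2(1+C_0)^2(1+2C_0)\big)C_0^2}.
\]
This value is allowed in Theorem~\ref{thm:main}, because \eqref{eq:eta} gives
$\alpha^2(1+2C_0)^3\le1$ and hence $C_1\ge0$. Their condition $\gamma\le1/L$
follows from the others, and in their boundary case $3C_2L^2\gamma^2=1$ the
constant $C_3$ is undefined.

We have also fixed two misprints. Their statement sums up to $t=T$ and has no
factor $T$ beside $\zeta^2$, whereas their proof sums the steps $0,\dots,T-1$
and produces this factor. For small $\gamma$ both fixes weaken the assertion, so
our counterexamples refute the printed version too.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:main} hold with $f^*>-\infty$, and take $C_2=3/\rho^2$.
Below, $\lesssim$ hides factors that depend only on $L$ and $f(0)-f^*$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass:extra} holds, that \eqref{eq:eta}
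is an equality, and that
$\gamma=\big(3L\sqrt{C_2}+\sigma\sqrt{T/n}+\zeta^{2/3}T^{1/3}\big)^{-1}$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\ox_t)\|^2\lesssim
\frac{\sigma}{\sqrt{nT}}+\frac{C_2\zeta^{2/3}}{T^{2/3}}+\frac{C_2n}{T},
\qquad C_2\le\frac{108}{(1-\alpha)^2(1-\lambda_2(W))^2}.
\]
\item[(b)] Without Assumption~\ref{ass:extra}, take
$\eta=\frac{1-\alpha}{16}T^{-2/5}$ and $\gamma=T^{-3/5}/L$. Once $T$ is large
enough that $9C_2L^2\gamma^2\le1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\ox_t)\|^2\lesssim
\Big(1+\frac{\sigma^2+\zeta^2}{(1-\alpha)^2(1-\lambda_2(W))^2}\Big)T^{-2/5}.
\]
\end{enumerate}
\end{corollary}

\noindent\textbf{Linear speedup.} Part (a) recovers the leading term
$\sigma/\sqrt{nT}$ of \citet{tang}. Our $1/T$ term and our estimate of $C_2$
are the ones that substitution gives; they differ from those printed in their
corollary.

\medskip\noindent\textbf{Arbitrary compression.} Part (b) shows that \DS{} can
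be tuned to converge for every $\alpha<1$, without a bound on the gradients or
the iterates. We do not claim that the exponent $2/5$ is optimal.

\section{Counterexamples}\label{sec:counter}

\subsection{Setup}

Take $n=N=2$, $W=A_2$, exact gradients, and
\begin{gather*}
f(\x)=\psi(x_1)+\psi(x_2),\qquad
\psi(s)=\tfrac12(s-1)^2+\tfrac12\max\{s-1,0\}^2,\\
f_1(\x)=f(\x)-\epsilon(x_1-x_2),\qquad f_2(\x)=f(\x)+\epsilon(x_1-x_2).
\end{gather*}
These functions are strongly convex, with $L=2$, $\sigma=0$,
$\zeta^2=2\epsilon^2$ and $f^*=f(\one)=0$. We consider three compressors. Each
satisfies Assumption~\ref{ass:main}, and to each we attach a number
$\kappa\in(0,1]$.
\begin{enumerate}
\item[(i)] \textbf{Random sparsification.} The workers independently set each
coordinate to zero with probability $\alpha^2\in(0,1)$. Take $\epsilon=0$ and
$\kappa=\min\{\alpha^2,1-\alpha^2\}$.
\item[(ii)] \textbf{Unbiased relative noise.} The workers independently
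multiply their vectors by $1+\alpha$ or $1-\alpha$ with equal probability, where
$\alpha\in(0,1)$. Take $\epsilon=0$ and $\kappa=\alpha$.
\item[(iii)] \textbf{Top-$1$.} Each worker keeps one coordinate of largest
magnitude, so $\alpha^2=1/2$. Take $\kappa=1$ and $0<\epsilon\le\eta/4$, with
$\gamma,\eta,\epsilon$ algebraically independent over $\mathbb{Q}$. Almost every
triple is independent; the condition serves only to exclude ties.
\end{enumerate}

\subsection{Failure of convergence}

\begin{theorem}\label{thm:counter}
In each of the three cases, if $\gamma,\eta\in(0,1/2]$, then
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\ox_t)\|^2
\ge\frac{\kappa^2\eta^2}{1250}.
\]
\end{theorem}

Fix $\eta$ satisfying \eqref{eq:eta}, and fix $\epsilon$. If \eqref{eq:main}
held with $R_T=0$, then for small $\gamma$ this limit superior would be at most
$6C_3\gamma^2\zeta^2/(1-6C_3\gamma^2)$. That quantity is zero in cases (i) and
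(ii), and tends to zero with $\gamma$ in case (iii). So the original theorem is
false, and it stays false for any other choice of $C_2$ independent of $\gamma$.

Case (iii) is deterministic, so sharing $\omega$ does not rescue the statement.
In case (ii) with $\alpha\le1/2$, the floor has order $\alpha^2\eta^2$. This is
also the order of $R_T/(\gamma T)$ for small $\gamma$ when $\ox_t$ is replaced
by the minimizer.

\section{Conclusion}

One energy inequality for the gossip step and one triangle inequality for the
compression step control the disagreement in \DS. Under
Assumption~\ref{ass:extra} they give the bound of \citet{tang}. For general
compressors the error scales with the size of the model, and a fixed averaging
rate can leave a floor that persists however small the learning rate is.

\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section*{Preliminaries}

All iterates have finite second moments, by induction on $t$. The eigenvalues of
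$W$ lie in $[-1,1]$. Hence, under \eqref{eq:eta}, the eigenvalues of $H$ on
$\one^\perp$ lie in $[\rho,C_0]$, and $0<\rho\le C_0\le2\eta\le1$. For
$\alpha>0$, \eqref{eq:eta} also gives
\[
1/\alpha\ge(1+2C_0)^{3/2}\ge1+3C_0+C_0^2 ,
\]
since the squares of the last two expressions differ by
$C_0^2+2C_0^3-C_0^4\ge0$. As $1/\beta=1/\alpha-1$, we get
\begin{equation}\label{eq:gain}
\beta C_0\le\frac1{3+C_0},
\end{equation}
which is also true when $\alpha=0$.

\section*{Proof of Lemma~\ref{lem:key}}

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:main} and \eqref{eq:eta},
\[
\|XP\|_T^2\le\frac{3\gamma^2}{\rho^2}\|G\|_T^2+8\beta^2C_0^2\,nB_T .
\]
\end{lemma}

We bound the disagreement by the compression error, bound the compression error
by the disagreement, and solve.

\begin{proof}
Write $x=\|XP\|_T$, $a=\gamma\|G\|_T/\rho$ and $c=C_0$.

\emph{Gossip.} Let $u\perp\one$ be a unit eigenvector of $H$ with eigenvalue
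$h\in[\rho,1]$. Put $\lambda=1-h$ and
\[
p_t=X_tu,\quad e_t=\Delta_{t-1}Hu,\quad b_t=\gamma G_tu/h,\quad
z_t=p_t-e_t,\quad w_t=p_t+\lambda b_t .
\]
Multiplying \eqref{eq:shift} by $u$ gives $z_{t+1}=z_t-hw_t$. Omitting the index
$t$ on the right, we obtain
\[
\frac{\|z_{t+1}\|^2-\|z_t\|^2}{h}
=2\langle e-p,w\rangle+h\|w\|^2
=2\langle e,w\rangle+\lambda^2\|b\|^2-\|p\|^2-\lambda\|w\|^2 .
\]
Since $w=\lambda w+hp+\lambda hb$, Young's inequality gives
\[
2\langle e,w\rangle\le\lambda\big(\|e\|^2+\|w\|^2\big)
+h\big(2\|e\|^2+\tfrac12\|p\|^2\big)+\lambda\big(\|e\|^2+h^2\|b\|^2\big).
\]
Therefore
\[
\frac{\|z_{t+1}\|^2-\|z_t\|^2}{h}
\le\lambda(\lambda+h^2)\|b\|^2+2\|e\|^2-\big(1-\tfrac h2\big)\|p\|^2
\le\big(1-\tfrac h2\big)\big(\|b\|^2+4\|e\|^2-\|p\|^2\big),
\]
because $\lambda(\lambda+h^2)\le\lambda\le1-\frac h2$ and
$1-\frac h2\ge\frac12$. As $z_0=0$, the left side has a nonnegative sum over
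$t<T$. Thus
$\sum_{t<T}\|p_t\|^2\le\sum_{t<T}(\|b_t\|^2+4\|e_t\|^2)$. Taking expectations
and summing over an orthonormal eigenbasis of $\one^\perp$ yields
\begin{equation}\label{eq:gossip}
x^2\le a^2+4\|\Delta H\|_T^2 .
\end{equation}

\emph{Compression.} Let $Q=H$ if Assumption~\ref{ass:extra} holds, and $Q=I$
otherwise. Since $V_t=Y_t+\Delta_{t-1}$ and $\Delta_{-1}=0$, the triangle
inequality gives
\[
\|\Delta Q\|_T\le\alpha\|VQ\|_T\le\alpha\|YQ\|_T+\alpha\|\Delta Q\|_T,
\qquad\text{so}\qquad \|\Delta Q\|_T\le\beta\|YQ\|_T .
\]
If $Q=H$, it follows that $\|\Delta H\|_T\le\beta c\|YP\|_T$. If $Q=I$, it
follows that $\|\Delta H\|_T\le\beta c\|Y\|_T$, and
$\|Y\|_T^2=\|YP\|_T^2+nB_T$ by \eqref{eq:mean}. In both cases,
\begin{equation}\label{eq:compress}
\|\Delta H\|_T^2\le\beta^2c^2\big(\|YP\|_T^2+nB_T\big).
\end{equation}

\emph{Solving.} We have $\|YP\|_T\le x+\rho a\le x+ca$, and
$(x+ca)^2\le(3+c)(x^2/3+ca^2)$ by Cauchy--Schwarz. So \eqref{eq:gain},
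\eqref{eq:gossip} and \eqref{eq:compress} give
\[
x^2\le a^2+\frac4{3+c}\Big(\frac{x^2}3+ca^2\Big)+4\beta^2c^2nB_T,
\qquad\text{that is,}\qquad
x^2\le\frac{9+15c}{5+3c}\,a^2+\frac{36+12c}{5+3c}\,\beta^2c^2nB_T .
\]
For $0<c\le1$ the last two fractions are at most $3$ and $8$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\nabla\of(X_t)=\frac1n\sum_i\nabla f_i(\x_t^{(i)})$ and
\[
S=\sum_{t<T}\E\|\nabla f(\ox_t)\|^2,\qquad
\oS=\sum_{t<T}\E\|\nabla\of(X_t)\|^2,\qquad D=\frac1n\|XP\|_T^2 .
\]
By \eqref{eq:mean}, smoothness and the variance bound,
\[
\E f(\ox_{t+1})\le\E f(\ox_t)
-\gamma\E\langle\nabla f(\ox_t),\nabla\of(X_t)\rangle
+\frac{L\gamma^2}2\Big(\E\|\nabla\of(X_t)\|^2+\frac{\sigma^2}n\Big).
\]
Apply $2\langle r,s\rangle=\|r\|^2+\|s\|^2-\|r-s\|^2$ and
$\|\nabla f(\ox_t)-\nabla\of(X_t)\|^2\le\frac{L^2}n\|X_tP\|_F^2$, and sum over
$t<T$:
\begin{equation}\label{eq:descent}
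\frac\gamma2S+\frac\gamma2(1-L\gamma)\oS
\le f(\ox_0)-\E f(\ox_T)+\frac{L\gamma^2\sigma^2T}{2n}+\frac{\gamma L^2}2D .
\end{equation}
Next, $\nabla f_i(\x_t^{(i)})$ is the sum of
$\nabla f_i(\x_t^{(i)})-\nabla f_i(\ox_t)$,
$\nabla f_i(\ox_t)-\nabla f(\ox_t)$ and $\nabla f(\ox_t)$. Hence
\[
\tfrac1n\|G\|_T^2\le\sigma^2T+3L^2D+3\zeta^2T+3S .
\]
Insert this in Lemma~\ref{lem:key}, use $3/\rho^2\le C_2$, and solve for $D$:
\begin{equation}\label{eq:D}
\frac{\gamma L^2}2D\le C_3\gamma^3\big(\sigma^2T+3\zeta^2T+3S\big)+R_T .
\end{equation}
Finally, $C_2\ge3$ forces $L\gamma<1/3$, so the $\oS$ term in
\eqref{eq:descent} is nonnegative. Dropping it and substituting \eqref{eq:D}
gives \eqref{eq:main}.
\end{proof}

\section*{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
By convexity, $\alpha^{-2/3}-1\ge\frac23(1-\alpha)$, so the right side of
\eqref{eq:eta} is at least $(1-\alpha)/6$. This gives the bound on $C_2$ in (a)
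and shows that \eqref{eq:eta} holds in (b).

In both parts $9C_2L^2\gamma^2\le1$. Hence $C_3\le\frac34C_2L^2$,
$3C_3\gamma^2\le\frac14$ and $R_T\le6\gamma L^2\beta^2C_0^2B_T$. Combining
\eqref{eq:descent} with \eqref{eq:D} and multiplying by $4/(\gamma T)$ gives
\begin{equation}\label{eq:rate}
\frac ST\le\frac{4(f(0)-f^*)}{\gamma T}+\frac{2L\gamma\sigma^2}n
+3C_2L^2\gamma^2(\sigma^2+3\zeta^2)+\frac{24L^2\beta^2C_0^2B_T-\oS}{T}.
\end{equation}

(a) Here $B_T=0$. Substitute $\gamma$ in the first term, and use
$\gamma\sigma\le\sqrt{n/T}$ and $\gamma\zeta^{2/3}\le T^{-1/3}$ in the next two.

(b) By \eqref{eq:mean}, $-\ox_t/\gamma$ is $\sum_{s<t}\nabla\of(X_s)$ plus a sum
of $t$ martingale differences, each with second moment at most $\sigma^2/n$. So
$\E\|\ox_t\|^2\le2\gamma^2T(\oS+\sigma^2/n)$ for $t\le T$, and
$B_T\le2\gamma^2T^2(\oS+\sigma^2/n)$. The chosen rates satisfy
$L\beta C_0\gamma T\le1/8$, so the last term of \eqref{eq:rate} is at most
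$\sigma^2/(nT)$. The claim follows from $1/(\gamma T)=LT^{-2/5}$,
$L\gamma=T^{-3/5}$ and
\[
C_2L^2\gamma^2=\frac{768\,T^{-2/5}}{(1-\alpha)^2(1-\lambda_2(W))^2}.\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:counter}}

Away from the origin the two messages differ. This forces the two models apart,
and the kink in $\psi'$ then biases the average gradient.

\begin{proof}
Let $\Lambda$ be the limit superior in the theorem; we may assume that it is
finite. For a sequence $\bm a$ of random vectors, put
\[
\av(\bm a)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\bm a_t\|_1 .
\]
This quantity is subadditive and unchanged by a shift in time. Let
\[
\mu=\av(\ox-\one),\qquad \bm d_t=\x_t^{(1)}-\x_t^{(2)},\qquad
\bm q_t=\bm c_t^{(1)}-\bm c_t^{(2)} .
\]
Since $\|\nabla f(\x)\|\ge\|\x-\one\|$, we have $\mu^2\le2\Lambda$ and
$\E\|\ox_T\|_1=O(\sqrt T)$.

\emph{The messages differ.} We claim that
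\begin{equation}\label{eq:differ}
\E\|\bm q_t\|_1\ge\kappa\,\E\|\bm v_t^{(i)}\|_1\qquad(i=1,2).
\end{equation}
In cases (i) and (ii), condition on the past and on the other worker's message.
Let $v$ be a coordinate of $\bm v_t^{(i)}$, and let $s$ be the same coordinate
of that message. Then \eqref{eq:differ} follows, respectively, from
\[
\alpha^2|s|+(1-\alpha^2)|v-s|\ge\kappa|v|,\qquad
\tfrac12|(1+\alpha)v-s|+\tfrac12|(1-\alpha)v-s|\ge\alpha|v| .
\]

In case (iii) we first exclude ties. Every evaluation of $\psi'$ has the form
$\psi'(s)=k(s-1)$ with $k\in\{1,2\}$. Fix the slopes $k$ and the retained
coordinates that occur in the run. The recursion then expresses each variable as
a polynomial in $\gamma,\eta,\epsilon$ that has rational coefficients and is
divisible by $\gamma$. Modulo $\gamma^2$ and $\eta$,
\[
\x_{t+1}^{(1)}\equiv\bm y_t^{(1)}\equiv
\x_t^{(1)}+\gamma\,(k_{t,1}+\epsilon,\ k_{t,2}-\epsilon),
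\qquad k_{t,j}\in\{1,2\}.
\]
Each coordinate of $\bm v_t^{(1)}$ is that of $\bm y_t^{(1)}$, plus either zero
or that of $\bm v_{t-1}^{(1)}$. Hence
$\bm v_t^{(1)}\equiv\gamma(a_1+b_1\epsilon,\ a_2-b_2\epsilon)$ with positive
integers $a_j,b_j$. The sum of the two coordinates has a nonzero coefficient of
$\gamma$, and their difference has a nonzero coefficient of $\gamma\epsilon$. By
algebraic independence neither vanishes, so worker~1 never meets a tie.

Swapping the two coordinates turns $f_1$ into $f_2$, and it commutes with
top-$1$ when there is no tie. By induction, each vector of worker~2 is the swap
of the corresponding vector of worker~1. The two messages therefore have
disjoint supports, and
$\|\bm q_t\|_1=2\|\bm v_t^{(i)}\|_\infty\ge\|\bm v_t^{(i)}\|_1$. This proves
\eqref{eq:differ}.

In all three cases $\|\bm\delta_t^{(i)}\|_1\le\|\bm v_t^{(i)}\|_1$, and
$\ox_{t+1}=\frac12\sum_i(\bm v_t^{(i)}-\bm\delta_{t-1}^{(i)})$ by
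\eqref{eq:mean}. So \eqref{eq:differ} gives
\begin{equation}\label{eq:c1}
2=\|\one\|_1\le\mu+\av(\ox)\le\mu+\frac2\kappa\av(\bm q).
\end{equation}

\emph{The models differ.} The gossip step gives
$\eta\bm q_t=\bm y_t^{(1)}-\bm y_t^{(2)}-\bm d_{t+1}$. The map
$s\mapsto s-\gamma\psi'(s)$ is $1$-Lipschitz, so
$\|\bm y_t^{(1)}-\bm y_t^{(2)}\|_1\le\|\bm d_t\|_1+4\gamma\epsilon$. Hence
\begin{equation}\label{eq:c2}
\eta\av(\bm q)\le2\av(\bm d)+4\gamma\epsilon .
\end{equation}

\emph{The average is biased.} From $\psi'(s)=\frac32(s-1)+\frac12|s-1|$ we get
\[
\frac{\psi'(s)+\psi'(s')}2\ge\frac14|s-s'|-\frac32\Big|\frac{s+s'}2-1\Big| .
\]
Apply this to both coordinates in \eqref{eq:mean}, where the terms in $\epsilon$
cancel:
\[
\tfrac14\|\bm d_t\|_1\le\tfrac32\|\ox_t-\one\|_1
+\tfrac1\gamma\one^\top(\ox_t-\ox_{t+1}).
\]
The last term telescopes, and its sum over $t<T$ has expectation $O(\sqrt T)$.
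Thus $\av(\bm d)\le6\mu$.

Combining this with \eqref{eq:c1} and \eqref{eq:c2}, and using
$8\gamma\epsilon\le\kappa\eta\le1$, we find
\[
2\kappa\eta\le\kappa\eta\mu+24\mu+8\gamma\epsilon\le25\mu+\kappa\eta .
\]
So $\mu\ge\kappa\eta/25$, and $\Lambda\ge\mu^2/2\ge\kappa^2\eta^2/1250$.
\end{proof}

\end{document}
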